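\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,mathtools,enumerate}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Assumption}{H.\!\!}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\sP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\dd}{\mathrm{d}}
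\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\abs}{abs}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Sharp dimension dependence in the path regularity\\ of coupled McKean-Vlasov FBSDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}
This paper determines how the $L^2$-path regularity of the martingale integrand $Z$ of a coupled McKean-Vlasov forward-backward stochastic differential equation depends on the dimensions $n$, $m$ and $d$ of the forward process, the backward process and the Brownian motion. We assume coefficients and a decoupling field that are Lipschitz in the Euclidean norms, a second moment bound, and a diffusion coefficient that is $1/2$-H\"older continuous in time and independent of $Z$ and its law. With the time horizon and the constants in these assumptions fixed, the worst-case mean square error of the best adapted approximation of $Z$ with $N$ deterministic time steps has the exact order
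\[
N^{-1}\log\big(1+\min\{n,m,N\}\big)\,\log\big(1+\min\{n,m,d,N\}\big).
\]
The lower bound is attained by decoupled equations with additive noise. For $p>2$, the corresponding $L^p$-regularity estimate holds with a dimension-free constant. Our examples also show that Zhang's $L^2$-regularity theorem fails for Hilbert space valued equations with Lipschitz coefficients.

\section{Introduction}\label{sec:intro}

In this paper, we find the optimal dependence on the dimension in the path regularity estimates for McKean-Vlasov forward-backward stochastic differential equations (MV-FBSDEs). Fix $T>0$ and a $d$-dimensional Brownian motion $W$, and let $(\cF_t)_{t\in[0,T]}$ be the completed filtration generated by $W$ and an independent $\sigma$-algebra $\cF_0$. Given $\xi_0\in L^2(\cF_0;\R^n)$, we study adapted solutions $(X,Y,Z)$, with values in $\R^n\times\R^m\times\R^{m\times d}$, of
\begin{equation}\label{eq:mv}
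\begin{aligned}
\dd X_t&=b(t,X_t,Y_t,\sP_{(X_t,Y_t,Z_t)})\,\dd t+\sigma(t,X_t,Y_t,\sP_{(X_t,Y_t)})\,\dd W_t, &\quad X_0&=\xi_0,\\
\dd Y_t&=-f(t,X_t,Y_t,Z_t,\sP_{(X_t,Y_t,Z_t)})\,\dd t+Z_t\,\dd W_t, & Y_T&=g(X_T,\sP_{X_T}),
\end{aligned}
\end{equation}
where $\sP_U$ is the law of $U$. For $p\ge2$ and a partition $\tau=\{0=t_0<\dots<t_N=T\}$ with mesh $|\tau|$, the path regularity of $Z$ is measured by
\[
\cR_p(\tau)\coloneqq\bigg(\sum_{i=0}^{N-1}\E\bigg[\Big(\int_{t_i}^{t_{i+1}}\big(|Z_t-Z_{t_i}|^2+|Z_t-Z_{t_{i+1}}|^2\big)\,\dd t\Big)^{p/2}\bigg]\bigg)^{1/p}.
\]
Suppose that the coefficients are Lipschitz, that $\sigma$ is $1/2$-H\"older continuous in time, and that the solution has a Lipschitz decoupling field and satisfies a second moment bound. Reisinger, Stockinger and Zhang \cite[(1.3) and Theorem 2.1]{RSZ} proved that then
\begin{equation}\label{eq:RSZ}
\cR_p(\tau)\le C(1+\|\xi_0\|_{L^{p+\eps}})\,|\tau|^{1/2},\qquad p\ge2,\ \eps>0,
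\end{equation}
where $C$ may depend on $p$, $\eps$, the constants in the assumptions, and $(n,m,d)$.

We ask whether the dependence on $(n,m,d)$ can be removed. It can for $p>2$, and it cannot for $p=2$. More precisely, set
\begin{equation}\label{eq:Lambda}
\Lambda(n,m,d,N)\coloneqq\log(1+n\wedge m\wedge N)\,\log(1+n\wedge m\wedge d\wedge N).
\end{equation}
Under the assumptions of \eqref{eq:RSZ}, we prove with dimension-free constants that
\[
\cR_2(\tau)^2\le C(1+\|\xi_0\|_{L^2})^2\Lambda(n,m,d,T/|\tau|)\,|\tau|,\qquad
\cR_p(\tau)\le\frac{C_{(p)}}{p-2}(1+\|\xi_0\|_{L^p})\,|\tau|^{1/2}\quad(p>2);
\]
see Theorem \ref{thm:upper}. Conversely, for every $(n,m,d,N)$ we construct an equation for which every adapted step process on a deterministic grid with $N$ steps approximates $Z$ with mean square error at least $c\Lambda(n,m,d,N)/N$ (Theorem \ref{thm:lower}). The loss does not require irregular time dependence. A factor $\log^2(1+N)$ appears when $Y_T$ is the matrix absolute value of the L\'evy area of a Brownian motion of dimension $d\ge 2500N^2$, and there $\sigma$ is affine and independent of time (Theorem \ref{thm:levy}).

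The case $p=2$ is the one that governs the mean square error of time-stepping schemes. Such schemes return an adapted step process, so our lower bounds apply to them however the conditional expectations are computed. The regime where $n$ and $m$ are both large is that of high-dimensional stochastic Pontryagin systems, for which $m=n$.

The $L^2$-regularity theorem for decoupled FBSDEs is due to J.~Zhang \cite{Zhang04}. It was extended to weakly coupled systems in \cite{BZ}, to drivers of superlinear growth in \cite{IdR,LRS}, and to \eqref{eq:mv} in \cite{RSZ}. Han and Long \cite{HL} state regularity and discretization estimates for scalar $Y$ with constants independent of $n$ and $d$. This agrees with the case $m=1$ of \eqref{eq:Lambda}, while Theorem \ref{thm:lower} shows that their vector-valued versions cannot be uniform in all dimensions. Sharp rates are known in terms of the smoothness of the terminal condition \cite{GH,GM}, and X.~Zhang \cite{XZhang} recently obtained the sharp rate for fully coupled FBSDEs, under a contraction condition, in terms of the time regularity of the coefficients. These results concern the exponent of $N$. In infinite dimensions, the rate $1/2$ for $Z$ has been proved for the backward stochastic heat equation under additional smoothness of the data \cite{PW}. We know of no earlier lower bound showing that the regularity constant must grow with the dimension, and of no earlier logarithmic upper bound for vector-valued $Y$.

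The usual proof of \eqref{eq:RSZ} factorizes $Z$ through the inverse of the first variation of $X$ and estimates the factors separately. This loses powers of the dimension, since the Frobenius norm of that inverse is $\sqrt n$ already at time zero. We regard $Z$ as the product of a matrix-valued process, bounded in operator norm, and a $1/2$-H\"older continuous process. This view is suggested by matrix-valued paraproducts, whose norms are known to grow logarithmically with the dimension \cite{Katz,NPTV,Mei}. We use no result from that theory, and its counterexamples do not transfer directly, because our matrix must be the Jacobian of a Lipschitz map evaluated along $X$.

We split the H\"older continuous factor into dyadic time scales, as in the proof of the Rademacher-Menshov inequality. For $p=2$ each scale contributes a bounded amount, and only about $\log(1+n\wedge m\wedge N)$ scales matter. The main step is to show that contributions from scales more than about $\log(1+d)$ generations apart add up in squares. For the lower bounds, we use the matrix absolute value to make that many consecutive scales add up linearly.

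Section \ref{sec:main} states the results. The upper bounds are proved in Section \ref{sec:upper} and the lower bounds in Section \ref{sec:lower}. Appendix \ref{sec:hilbert} contains the examples in Hilbert spaces.

\medskip
\textbf{Notation.}
We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product of vectors, matrices and tuples of matrices, so matrices carry the Frobenius norm, as in \cite{RSZ}. The operator norm is $\|\cdot\|_{\rm op}$, the transpose of $x$ is $x^*$, and $\Id_n$ is the identity matrix. Probability measures with finite second moment carry the $2$-Wasserstein distance $\cW_2$, $\delta_0$ is the Dirac mass at the origin, and $\|\nu\|_2=\cW_2(\nu,\delta_0)$. We set $\E_t=\E[\,\cdot\,|\cF_t]$. The spaces $\cS^2$ and $\cH^2$ consist of the progressively measurable processes for which $\|U\|_{\cS^2}^2=\E\sup_t|U_t|^2$ and $\|U\|_{\cH^2}^2=\E\int_0^T|U_t|^2\dd t$, respectively, are finite. An interval $J$ has length $|J|$, and $\osc_J(U)=\sup_{s,t\in J}|U_t-U_s|$.

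All partitions are deterministic. An \emph{adapted step process} on $\tau$ is a process that equals a square integrable $\cF_{t_i}$-measurable variable on each $[t_i,t_{i+1})$. We define
\[
e_N(Z)\coloneqq\inf\big\{\|Z-\hat Z\|_{\cH^2}:\ \hat Z\text{ is an adapted step process with at most $N$ steps}\big\},
\]
where the infimum also runs over the partitions. Thus $e_N(Z)\le\cR_2(\tau)$ whenever $\tau$ has $N$ steps.

\section{Optimal constants in the path regularity of MV-FBSDEs}\label{sec:main}

We work under the hypotheses of \cite[Theorem 2.1(3)]{RSZ}, with all constants other than $T$ and the dimensions collected in one number $L>0$.

\begin{Assumption}\label{H1}
The functions $b,\sigma,f,g$ in \eqref{eq:mv} are measurable and satisfy:
\begin{enumerate}[(1)]
\item They are $L$-Lipschitz continuous in each argument other than $t$.
\item The numbers $\|b(\cdot,0,0,\delta_0)\|_{L^2(0,T)}$, $\|f(\cdot,0,0,0,\delta_0)\|_{L^2(0,T)}$, $\sup_t|\sigma(t,0,0,\delta_0)|$ and $|g(0,\delta_0)|$ are at most $L$.
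\item $|\sigma(t,x,y,\nu)-\sigma(s,x,y,\nu)|\le L(1+|x|+|y|+\|\nu\|_2)|t-s|^{1/2}$ for all $s,t,x,y,\nu$.
\end{enumerate}
\end{Assumption}

\begin{Assumption}\label{H2}
The triple $(X,Y,Z)$ solves \eqref{eq:mv} and $\|X\|_{\cS^2}+\|Y\|_{\cS^2}+\|Z\|_{\cH^2}\le L(1+\|\xi_0\|_{L^2})$. There is a measurable decoupling field $v:[0,T]\times\R^n\to\R^m$, $L$-Lipschitz in its second argument, such that almost surely $Y_t=v(t,X_t)$ for all $t$.
\end{Assumption}

\begin{Remark}\label{rmk:const}
From now on, $C$ denotes a constant that depends \emph{only on $L$ and $T$} and may change from line to line. A constant $C_{(p)}$ may also depend on $p$, and stays bounded for $p$ in bounded subsets of $[2,\infty)$. The letter $c$ denotes a positive absolute constant.

By \cite[Proposition 3.4(3)]{RSZ}, under (H.\ref{H1}) and (H.\ref{H2}) the process $Z$ agrees $\dd\sP\otimes\dd t$-a.e.\ with the product of a continuous adapted process and $\sigma(t,X_t,Y_t,\sP_{(X_t,Y_t)})$. Hence $Z$ has a continuous version, which is the one used in $\cR_p(\tau)$.
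\end{Remark}

Our first theorem gives the upper bounds.

\begin{Theorem}\label{thm:upper}
Suppose (H.\ref{H1}) and (H.\ref{H2}) hold. Then for every partition $\tau$ of $[0,T]$:
\begin{enumerate}[(1)]
\item\label{it:p2} $\cR_2(\tau)^2\le C(1+\|\xi_0\|_{L^2})^2\,\Lambda(n,m,d,T/|\tau|)\,|\tau|$.
\item\label{it:p} $\cR_p(\tau)\le C_{(p)}(p-2)^{-1}(1+\|\xi_0\|_{L^p})\,|\tau|^{1/2}$ for all $p>2$.
\end{enumerate}
\end{Theorem}

In particular, \eqref{eq:RSZ} holds with $\eps=0$. The next theorem shows that Item (\ref{it:p2}) is sharp in all four parameters, even without coupling or mean field interaction.

\begin{Theorem}\label{thm:lower}
Let $n,m,d,N\in\N$, $T=1$, $\xi_0=0$, $b=0$ and $f=0$. There are functions $\sigma:[0,1]\to\R^{n\times d}$ and $g:\R^n\to\R^m$ such that (H.\ref{H1}) and (H.\ref{H2}) hold with $L=1$, and
\[
e_N(Z)^2\ge c\,\frac{\Lambda(n,m,d,N)}{N}.
\]
\end{Theorem}

\begin{Remark}
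Rescaling time and multiplying $\sigma$ and $g$ by constants gives the same result for any $T,L>0$, with a constant depending on them. So for $\|\xi_0\|_{L^2}\le1$, the worst case of $Ne_N(Z)^2$ has the exact order $\Lambda(n,m,d,N)$, and uniform grids attain this order. With $\kappa=n\wedge m$, the supremum over $N$ has order $\log(1+\kappa)$ for scalar noise and order $\log^2(1+\kappa)$ for $d\ge\kappa$. The best bound for $e_N(Z)^2$ that is uniform in all dimensions has order $N^{-1}\log^2(1+N)$.
\end{Remark}

The examples in Theorem \ref{thm:lower} exploit the $1/2$-H\"older time dependence allowed for $\sigma$. The largest loss also occurs for a time-independent equation. For a real matrix $x$, write $\abs(x)\coloneqq(xx^*)^{1/2}$.

\begin{Theorem}\label{thm:levy}
Let $T=1$, $n=d+d^2$ and $m=d^2$, and define $X=(U,A)$ and $(Y,Z)$ by
\[
U_t=d^{-1/2}W_t,\qquad A_t=\int_0^t\big(U_s\,\dd U_s^*-\dd U_s\,U_s^*\big),\qquad Y_t=\abs(A_1)-\int_t^1Z_s\,\dd W_s.
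\]
Then (H.\ref{H1}) and (H.\ref{H2}) hold with an absolute constant $L$, and
\[
e_N(Z)^2\ge\frac{\log^2(1+N)}{60N}\qquad\text{for all }N\le\sqrt d/50.
\]
\end{Theorem}

\begin{Remark}
The factor $(p-2)^{-1}$ in Theorem \ref{thm:upper} has the optimal order as $p\downarrow2$. Indeed, take the equation of Theorem \ref{thm:levy} with $N=\lceil \exp(1/(p-2))\rceil$ and $d=2500N^2$, and let $\tau$ be uniform with $N$ steps. H\"older's inequality gives $\cR_p(\tau)\ge N^{1/p-1/2}\cR_2(\tau)\ge c(p-2)^{-1}|\tau|^{1/2}$.
\end{Remark}

In infinite dimensions, the loss affects the convergence rate of a single equation. In the following statement, $\sigma$ and $Z$ are measured in the Hilbert-Schmidt norm.

\begin{Corollary}\label{cor:hilbert}
Consider $X_t=\int_0^t\sigma(s,X_s)\,\dd W_s$ and $Y_t=g(X_1)-\int_t^1Z_s\,\dd W_s$, with $X$ and $Y$ taking values in $\ell^2$.
\begin{enumerate}[(1)]
\item For a scalar Brownian motion $W$, there are a $1/2$-H\"older continuous $\sigma=\sigma(t)$ and a Lipschitz $g$ such that $e_N(Z)^2\ge cN^{-1}\log(1+N)$ for all $N\in\N$.
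\item For a cylindrical Brownian motion $W$ and any sequence $\eps_N\downarrow0$, there are a continuous affine $\sigma=\sigma(x)$ and a Lipschitz $g$ such that $e_N(Z)^2\ge\eps_NN^{-1}\log^2(1+N)$ for all $N\in\N$.
\end{enumerate}
\end{Corollary}

\section{Proof of Theorem \ref{thm:upper}}\label{sec:upper}

Throughout this section, we assume (H.\ref{H1}) and (H.\ref{H2}), and write
\[
\Sigma_t\coloneqq\sigma(t,X_t,Y_t,\sP_{(X_t,Y_t)}),\qquad\theta\coloneqq1+|\xi_0|+\|\xi_0\|_{L^2},\qquad\vartheta\coloneqq\|\theta\|_{L^2},\qquad\kappa\coloneqq n\wedge m.
\]
Note that $\theta$ is $\cF_0$-measurable and $1\le\vartheta\le2\theta$. Higher moments will be taken conditionally on $\cF_0$, so that no extra integrability of $\xi_0$ is needed.

We begin with linear systems on an interval $[a,u]\subset[0,T]$. For $s\in[a,u]$ and a square integrable $\cF_s$-measurable $\eta$, consider on $[s,u]$
\begin{equation}\label{eq:lin}
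\begin{aligned}
\dd x_t&=B_tx_t\,\dd t+\textstyle\sum_{j=1}^dS_t^jx_t\,\dd W_t^j,&\quad x_s&=\eta,\\
\dd y_t&=-F_t(x_t,y_t,z_t)\,\dd t+\textstyle\sum_{j=1}^dz_t^j\,\dd W^j_t,& y_u&=Gx_u.
\end{aligned}
\end{equation}
Here $B$ and $S^j$ are progressively measurable $n\times n$ matrices, $F$ is a progressively measurable linear map from $\R^n\times\R^m\times(\R^m)^d$ to $\R^m$, and $G$ is an $\cF_u$-measurable $m\times n$ matrix. We always require
\begin{equation}\label{eq:linbd}
|B_tx|^2+\textstyle\sum_j|S_t^jx|^2+|Gx|^2\le C|x|^2,\qquad|F_t(x,y,z)|^2\le C(|x|^2+|y|^2+|z|^2).
\end{equation}
The initial value $\eta$ may be a matrix with $n$ rows. The system is then solved column by column, and \eqref{eq:linbd} remains valid with the same constant.

\begin{Lemma}\label{lem:lin}
The solutions of \eqref{eq:lin} have the following properties.
\begin{enumerate}[(1)]
\item\label{it:apriori} For all $q\ge2$ and $t\in[s,u]$,
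\begin{gather*}
\E_s\bigg[\sup_{[s,u]}\big(|x|^q+|y|^q\big)+\Big(\int_s^u|z_r|^2\dd r\Big)^{q/2}\bigg]\le C_{(q)}|\eta|^q,\\
\E_s\sup_{[s,t]}|x-\eta|^q\le C_{(q)}|\eta|^q(t-s)^{q/2}.
\end{gather*}
\item\label{it:P} There is an $\R^{m\times n}$-valued It\^o process $P$ on $[a,u]$, not depending on $(s,\eta)$, with $\dd P_t=\Gamma_t\,\dd t+\sum_jQ^j_t\,\dd W^j_t$, such that $\|P_t\|_{\rm op}\le C$, $y=Px$ and $z^j=(Q^j+PS^j)x$.
\item\label{it:Q} The process $\cQ_t\coloneqq\int_a^t(1+|Q_r|^2)\,\dd r$ satisfies $\E_a[\cQ_u^2]\le C\kappa^4$, and for $a\le s\le t\le u$,
\[
\E_s\sup_{r\in[s,t]}|P_r-P_s|^2\le C\kappa\,\E_s[\cQ_t-\cQ_s].
\]
\end{enumerate}
\end{Lemma}

\begin{proof}
Item (\ref{it:apriori}) consists of the standard a priori estimates for Lipschitz SDEs and BSDEs; see \cite[Proposition 3.2]{BDHPS} for the latter. Their proofs use It\^o's formula for the Euclidean norm, Gronwall's lemma and the Burkholder-Davis-Gundy (BDG) inequality in a Hilbert space, so the constants are dimension-free. The conditional forms follow by multiplying $\eta$ by indicators of sets in $\cF_s$.

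Let $(\mathsf X,\mathsf Y,\mathsf Z)$ be the solution started from $\Id_n$ at time $a$. The fundamental matrix $\mathsf X$ is invertible and its inverse is an It\^o process. Set $P=\mathsf Y\mathsf X^{-1}$. By uniqueness, $(x,y,z)=(\mathsf X,\mathsf Y,\mathsf Z)\mathsf X_s^{-1}\eta$, and hence $y=Px$. Item (\ref{it:apriori}) gives $|P_s\eta|\le C|\eta|$. Taking $(s,\eta)$ in a countable dense set and using continuity, we get $\sup_t\|P_t\|_{\rm op}\le C$ almost surely. It\^o's formula for $y=Px$ gives $z^j=(Q^j+PS^j)x$ and, for all $w\in\R^n$,
\[
\Gamma w=-PBw-\textstyle\sum_jQ^jS^jw-F\big(w,Pw,((Q^j+PS^j)w)_j\big).
\]

By \eqref{eq:linbd} and the Cauchy-Schwarz inequality, $\|\Gamma\|_{\rm op}\le C(1+|Q|)$. An $m\times n$ matrix has rank at most $\kappa$, so
\[
|P|\le C\sqrt\kappa,\qquad|\Gamma|\le C\sqrt\kappa\,(1+|Q|).
\]
With Doob's inequality, this proves the second estimate in Item (\ref{it:Q}). Next, let $\varsigma\in[s,u]$ be a stopping time such that $\int_s^\varsigma|Q_r|^2\dd r$ is bounded. It\^o's formula for $|P|^2$ yields
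\[
\E_s\int_s^\varsigma|Q_r|^2\dd r\le C\kappa+C\kappa\,\E_s\int_s^\varsigma(1+|Q_r|)\,\dd r\le C\kappa^2+\frac12\E_s\int_s^\varsigma|Q_r|^2\dd r.
\]
Letting $\varsigma\uparrow u$, we obtain $\E_s[\cQ_u-\cQ_s]\le C\kappa^2$ for all $s$. Therefore $\E_a[\cQ_u^2]=2\E_a\int_a^u\E_s[\cQ_u-\cQ_s]\,\dd\cQ_s\le C\kappa^4$.
\end{proof}

The next lemma links $Z$ to such a system. The reduction to a decoupled FBSDE is taken from \cite[Section 3]{RSZ}. We mollify the coefficients only to construct $P$, and keep the original factor $\Sigma$, whose time regularity is known.

\begin{Lemma}\label{lem:approx}
For every $\eps>0$ there is a system \eqref{eq:lin} on $[0,T]$, satisfying \eqref{eq:linbd} with $C$ independent of $\eps$, such that $\|Z-P\Sigma\|_{\cH^2}\le\eps$. Moreover, for all $q\ge2$ and all intervals $J\subset[0,T]$,
\begin{equation}\label{eq:Sigma}
\E_0\sup_{[0,T]}\big(|X|+|Y|+|Z|+|\Sigma|\big)^q\le C_{(q)}\theta^q,\qquad\E_0\big[\osc_J(\Sigma)^q\big]\le C_{(q)}\theta^q|J|^{q/2}.
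\end{equation}
\end{Lemma}

\begin{proof}
Write $\mu_t=\sP_{(X_t,Y_t,Z_t)}$ and define
\begin{alignat*}{2}
\tilde b(t,x)&=b(t,x,v(t,x),\mu_t),&\qquad\tilde\sigma(t,x)&=\sigma(t,x,v(t,x),\sP_{(X_t,Y_t)}),\\
\tilde f(t,x,y,z)&=f(t,x,y,z,\mu_t),&\tilde g(x)&=g(x,\sP_{X_T}).
\end{alignat*}
These functions are $C$-Lipschitz in the spatial variables, $(X,Y,Z)$ solves the decoupled FBSDE with these coefficients, and $\Sigma_t=\tilde\sigma(t,X_t)$. Since $|v(t,0)|\le\E|Y_t|+L\E|X_t|\le C\vartheta$, our assumptions give
\begin{equation}\label{eq:zero}
\|\tilde b(\cdot,0)\|_{L^2(0,T)}+\|\tilde f(\cdot,0,0,0)\|_{L^2(0,T)}+\sup_t|\tilde\sigma(t,0)|\le C\vartheta.
\end{equation}
The moment estimate for SDEs and the identity $Y_t=v(t,X_t)$ then give the first bound in \eqref{eq:Sigma} for $X$, $Y$ and $\Sigma$.

Convolve the four coefficients in the spatial variables with a smooth probability density supported in the ball of radius $\delta$. The resulting functions $(b^\delta,\sigma^\delta,f^\delta,g^\delta)$ have the same Lipschitz bounds and are uniformly within $C\delta$ of the original ones. So the corresponding solutions $(X^\delta,Y^\delta,Z^\delta)$ converge to $(X,Y,Z)$ in $\cS^2\times\cS^2\times\cH^2$ as $\delta\to0$. Let $B$, $S^j$, $F$ and $G$ be the spatial derivatives of $b^\delta$, the $j$th column of $\sigma^\delta$, $f^\delta$ and $g^\delta$ along this solution. They satisfy \eqref{eq:linbd}, and \eqref{eq:lin} is the equation of first variation. The classical representation of the martingale integrand (\cite[Proposition 5.9]{EPQ}; see \cite[Proposition 3.4(3)]{RSZ} for random initial data and coefficients satisfying \eqref{eq:zero}) states that
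\[
Z_t^\delta=P^\delta_t\,\sigma^\delta(t,X^\delta_t)\qquad\dd\sP\otimes\dd t\text{-a.e.},
\]
where $P^\delta=\mathsf Y\mathsf X^{-1}$ is the process in Lemma \ref{lem:lin}. Hence $|Z^\delta-P^\delta\Sigma|\le C(\delta+|X^\delta-X|)$, and $P^\delta\Sigma\to Z$ in $\cH^2$. This proves the first assertion. It also shows that $|Z|\le C|\Sigma|$, which completes the first bound in \eqref{eq:Sigma}.

That bound, \eqref{eq:zero} and the BDG inequality give $\E_0[\osc_J(X)^q+\osc_J(Y)^q]\le C_{(q)}\theta^q|J|^{q/2}$. In particular, $\cW_2(\sP_{(X_t,Y_t)},\sP_{(X_s,Y_s)})\le C\vartheta|t-s|^{1/2}$. The second bound in \eqref{eq:Sigma} now follows from (H.\ref{H1}).
\end{proof}

We next show that no logarithm appears if $Z$ is approximated by affine functions of the Brownian increment. For $0\le a<a+h\le T$, let
\[
\cE(a,h)^2\coloneqq\min_{\alpha,\beta^1,\dots,\beta^d\in L^2(\cF_a;\R^{m\times d})}\E\int_a^{a+h}\Big|Z_t-\alpha-\sum_j\beta^j(W_t^j-W_a^j)\Big|^2\dd t.
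\]
The proof combines an iteration in the style of Campanato \cite{Camp} with a Hermite expansion, a familiar tool in the approximation of stochastic integrals \cite{GH}.

\begin{Lemma}\label{lem:affine}
We have $\cE(a,h)\le C\vartheta\big(h+h^{3/2}/(T-a)\big)$.
\end{Lemma}

\begin{proof}
Suppose first that $u\coloneqq a+2h\le T$. We compare
\[
M\coloneqq\int_a^uZ_t\,\dd W_t=v(u,X_u)-Y_a+\int_a^u\tilde f(t,X_t,Y_t,Z_t)\,\dd t
\]
with
\[
\bar M\coloneqq v\Big(u,X_a+\int_a^u\tilde b(t,0)\,\dd t+\Sigma_a(W_u-W_a)\Big)-Y_a+\int_a^u\tilde f(t,0,0,0)\,\dd t.
\]
The Lipschitz continuity of $v,\tilde b,\tilde f$ and \eqref{eq:Sigma} give $\|M-\bar M\|_{L^2}\le C\vartheta h$. Writing $\bar M=\E_a\bar M+\int_a^u\bar Z_t\,\dd W_t$, we get
\begin{equation}\label{eq:Zbar}
\E\int_a^u|Z_t-\bar Z_t|^2\dd t\le C\vartheta^2h^2.
\end{equation}

For a multi-index $\nu\in\N_0^d$ of order $|\nu|$, let $H^\nu_t$ be the space-time Hermite polynomial of index $\nu$ evaluated at $(t-a,W_t-W_a)$. These are mutually orthogonal martingales, independent of $\cF_a$, with $\E|H_t^\nu|^2=\nu!(t-a)^{|\nu|}$ and $\dd H^\nu=\sum_j\nu_jH^{\nu-\mathbf e_j}\dd W^j$, where $\mathbf e_j$ is the $j$th unit vector. Since $\bar M$ is measurable with respect to $\cF_a$ and $W_u-W_a$, it expands in the $H_u^\nu$ with $\cF_a$-measurable coefficients. Hence $\bar Z=\sum_\nu\gamma_\nu H^\nu$ with $\gamma_\nu\in L^2(\cF_a;\R^{m\times d})$. If $\bar\cE$ is defined like $\cE$ with $\bar Z$ in place of $Z$, then
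\[
\bar\cE(a,r)^2=\sum_{|\nu|\ge2}\frac{\nu!\,\E|\gamma_\nu|^2}{|\nu|+1}\,r^{|\nu|+1},\qquad0<r\le2h.
\]
Thus $\bar\cE(a,h)\le2^{-3/2}\bar\cE(a,2h)$, and \eqref{eq:Zbar} implies
\[
\frac{\cE(a,h)}h\le2^{-1/2}\,\frac{\cE(a,2h)}{2h}+C\vartheta.
\]

For general $h$, choose $i\ge0$ such that $h'=2^ih$ satisfies $h'\le T-a<2h'$. Iterate the last inequality $i$ times and use $\cE(a,h')\le C\vartheta\sqrt{h'}$, which follows from \eqref{eq:Sigma}. This gives $\cE(a,h)/h\le C\vartheta(1+\sqrt h/h')$, as claimed.
\end{proof}

We now introduce the decomposition into time scales. Let $h_k=2^{-k}T$, and let $\cD_k$ be the family of intervals $[ih_k,(i+1)h_k)$, $0\le i<2^k$. Let $\Pi_k$ be the orthogonal projection of $\cH^2$ onto the adapted step processes on this grid. On $J=[a,a+h_k)$ it is given by $\Pi_kU=h_k^{-1}\E_a\int_JU_t\,\dd t$. The ranges of the $\Pi_k$ increase with $k$.

Fix $K\in\N_0$ and any system from Lemma \ref{lem:approx} with
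\begin{equation}\label{eq:close}
\|Z-P\Sigma\|_{\cH^2}^2\le h_K.
\end{equation}
No constant below depends on these choices. Define processes $(x^k,y^k,z^k)$ on $[0,T)$ as follows: on each $J=[a,a+h_k)\in\cD_k$, they equal the solution of \eqref{eq:lin} on $[a,T]$ started from $\Sigma_a$. Then $y^k=Px^k$, and Lemma \ref{lem:lin}(\ref{it:apriori}) and \eqref{eq:Sigma} give
\begin{equation}\label{eq:xk}
\E_0\sup_J|\Sigma-x^k|^q\le C_{(q)}\theta^qh_k^{q/2},\qquad J\in\cD_k.
\end{equation}
For $I\in\cD_{k+1}$ with left endpoint $s$, let $(x^I,y^I,z^I)$ be the solution on $[s,T]$ started from $\eta_I\coloneqq\Sigma_s-x^k_s$. By linearity, uniqueness and \eqref{eq:xk},
\begin{equation}\label{eq:eta}
(x^{k+1},y^{k+1},z^{k+1})-(x^k,y^k,z^k)=(x^I,y^I,z^I)\ \text{ on }I,\qquad\E_0|\eta_I|^q\le C_{(q)}\theta^qh_k^{q/2}.
\end{equation}

The following proposition is the core of the proof. Its last item is the only place where $d$ enters.

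\begin{Proposition}\label{prop:scales}
For all $0\le l\le k\le K$:
\begin{enumerate}[(1)]
\item\label{it:a} $\|z^0\|_{\cH^2}+\|z^{k+1}-z^k\|_{\cH^2}\le C\vartheta$.
\item\label{it:b} $\|z^k-\Pi_kz^k\|_{\cH^2}\le C\vartheta$.
\item\label{it:c} $\|\Pi_l(z^{k+1}-z^k)\|_{\cH^2}\le C\vartheta\,d\,2^{-(k-l)/8}$.
\end{enumerate}
\end{Proposition}

\begin{proof}
Item (\ref{it:a}) follows from Lemma \ref{lem:lin}(\ref{it:apriori}), because $\E|\Sigma_0|^2+\sum_{I\in\cD_{k+1}}\E|\eta_I|^2\le C\vartheta^2$.

For Item (\ref{it:b}), write $h=h_k$ and let $J=[a,a+h)\in\cD_k$ with $a=T-ih$. If $i=1$, we simply use $\E\int_J|z_t^k|^2\dd t\le C\vartheta^2$. If $i\ge2$, let $(x,y,z)$ be the solution on $[a,T]$ started from $\Sigma_a$, and let $(\alpha,\beta)$ attain $\cE(a,2h)$. For $t\in[a+h,a+2h]$,
\begin{align*}
y_a-\alpha+\sum_j\int_a^t(z_r^j-\beta^j)\,\dd W_r^j
&=\Big(Z_t-\alpha-\sum_j\beta^j(W_t^j-W_a^j)\Big)+(P_t\Sigma_t-Z_t)\\
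&\quad+P_t(x_t-\Sigma_t)+\int_a^tF_r(x_r,y_r,z_r)\,\dd r.
\end{align*}
The second moment of the left side is at least $\E\int_J|z_r^k-\beta|^2\dd r$. By Lemma \ref{lem:lin} and \eqref{eq:Sigma}, the last two terms have second moments at most $C\vartheta^2h$. Averaging over $t$ and applying Lemma \ref{lem:affine}, we find
\[
\E\int_J|z_r^k-\beta|^2\dd r\le C\vartheta^2(h+i^{-2})+\frac Ch\,\E\int_{a+h}^{a+2h}|Z_t-P_t\Sigma_t|^2\dd t.
\]
Since $\beta$ is $\cF_a$-measurable, summing over $J$ and using \eqref{eq:close} proves Item (\ref{it:b}).

For Item (\ref{it:c}), we first remove the driver. Let $J=[a,u)\in\cD_l$. For $I\in\cD_{k+1}$ with $I\subset J$ and left endpoint $s$, define $\bar z^I$ by
\[
P_ux_u^I=\E_s[P_ux_u^I]+\sum_j\int_s^u\bar z^{I,j}_t\,\dd W_t^j.
\]
Let $\bar z$ be the process on $[0,T)$ that equals $\bar z^I$ on each $I$. Since $y_u^I=P_ux_u^I$, the stochastic integral of $z^I-\bar z^I$ over $[s,u]$ equals $\int_s^uF_t(x^I_t,y^I_t,z^I_t)\,\dd t$ minus its conditional mean given $\cF_s$. Hence $\E\int_s^u|z^I_t-\bar z^I_t|^2\dd t\le Ch_l\E|\eta_I|^2$, and summing over $I$ gives
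\begin{equation}\label{eq:driver}
\|z^{k+1}-z^k-\bar z\|_{\cH^2}\le C\vartheta\,2^{-l/2}.
\end{equation}

Next let $w$ be an $\cF_a$-measurable vector in $\R^m$ with $|w|\le1$. Consider the system \eqref{eq:lin} on $[a,u]$ with the same $B$ and $S^j$, with zero driver, and with the $1\times n$ terminal matrix $w^*P_u$. Its solution started from $\eta_I$ has forward component $x^I$ and martingale integrand $w^*\bar z^I$. The backward dimension of this system is one, so Lemma \ref{lem:lin} applies to it with $\kappa=1$. Denoting the resulting processes by $Q'$ and $\cQ'$, we have
\[
|w^*\bar z_t|^2\le C(1+|Q'_t|^2)\,|x^{k+1}_t-x_t^k|^2\ \text{ a.e.\ on }J,\qquad\E_0[(\cQ'_u)^2]\le C.
\]
Moreover, by \eqref{eq:eta},
\[
\E_0\sup_J|x^{k+1}-x^k|^4\le\sum_{I\subset J}\E_0\sup_I|x^I|^4\le C\theta^4\,2^{k-l}h_k^2=C\theta^4h_l^2\,2^{-(k-l)}.
\]
The Cauchy-Schwarz inequality for $\E_0$ therefore gives
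\begin{equation}\label{eq:scalar}
\E\int_J|w^*\bar z_t|^2\dd t\le C\vartheta^2h_l\,2^{-(k-l)/2}.
\end{equation}

The process $\bar z$ takes values in $(\R^{m\times d})^d$, so it consists of $d^2$ columns in $\R^m$. Let $U$ be one of them, let $V$ be the value of $\Pi_lU$ on $J$, and take $w=V/|V|$, with $w=0$ where $V=0$. Then $|V|=h_l^{-1}\E_a\int_Jw^*U_t\,\dd t$, so $h_l\E|V|^2$ is at most the left side of \eqref{eq:scalar}. Summing over the columns and over $J\in\cD_l$, and using \eqref{eq:driver}, we obtain
\[
\|\Pi_l(z^{k+1}-z^k)\|_{\cH^2}\le C\vartheta\big(2^{-l/2}+d\,2^{-(k-l)/4}\big).
\]
Finally, apply this bound with $l'=\lfloor(k+l)/2\rfloor$ in place of $l$. Since $\Pi_l=\Pi_l\Pi_{l'}$, Item (\ref{it:c}) follows.
\end{proof}

\begin{Proposition}\label{prop:zk}
For $0\le k\le K$, we have $\|z^k\|_{\cH^2}^2\le C\vartheta^2(1+k)\min\{1+k,\log(1+d)\}$.
\end{Proposition}

\begin{proof}
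Let $r=\lceil\log_2(1+d)\rceil$. Proposition \ref{prop:scales}(\ref{it:a}) gives $\|z^k\|_{\cH^2}\le C\vartheta(1+k)$, which suffices if $k\le r$. Suppose $k>r$. For $l\le k$, the three items of Proposition \ref{prop:scales} yield
\begin{align*}
\|\Pi_lz^k-z^l\|_{\cH^2}&\le\|\Pi_lz^l-z^l\|_{\cH^2}+\sum_{j=l}^{k-1}\|\Pi_l(z^{j+1}-z^j)\|_{\cH^2}\\
&\le C\vartheta\Big(1+\sum_{i\ge0}\min\{1,d\,2^{-i/8}\}\Big)\le C\vartheta r.
\end{align*}
Consequently $\|\Pi_0z^k\|_{\cH^2}\le C\vartheta r$, and $\|(\Pi_{l'}-\Pi_l)z^k\|_{\cH^2}\le C\vartheta r$ whenever $l\le l'\le(l+r)\wedge k$. Choose $0=l_0<l_1<\dots<l_{\lceil k/r\rceil}=k$ with gaps at most $r$. The decomposition
\[
z^k=\Pi_0z^k+\sum_i(\Pi_{l_{i+1}}-\Pi_{l_i})z^k+(z^k-\Pi_kz^k)
\]
is orthogonal, and each term has norm at most $C\vartheta r$. Hence $\|z^k\|_{\cH^2}^2\le C\vartheta^2r^2(\lceil k/r\rceil+2)\le C\vartheta^2kr$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
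Let $p\ge2$. We may assume $\xi_0\in L^p$. Choose $K$ with $h_{K+1}<|\tau|\le h_K$, so that $2^K\le T/|\tau|$, and introduce the seminorm
\[
[U]_p\coloneqq\Big(\sum_{J\in\cD_K}\E\big[\osc_J(U)^p\big]\Big)^{1/p}.
\]
The intervals of $\tau$ whose left endpoint lies in a given $J\in\cD_K$ have total length at most $2h_K$. They are covered by the closures of $J$ and of its successor, if there is one. Since $Z$ is continuous,
\[
\cR_p(\tau)^p\le C_{(p)}|\tau|^{p/2-1}\sum_i(t_{i+1}-t_i)\,\E\big[\osc_{[t_i,t_{i+1}]}(Z)^p\big]\le C_{(p)}|\tau|^{p/2}[Z]_p^p.
\]
By Lemma \ref{lem:approx}, there is a sequence of systems satisfying \eqref{eq:close} along which $P\Sigma\to Z$ $\dd\sP\otimes\dd t$-a.e. By continuity of $Z$, we have $\osc_J(Z)\le\liminf\osc_J(P\Sigma)$ almost surely. By Fatou's lemma, it therefore suffices to bound $[P\Sigma]_p$ under \eqref{eq:close}. We shall use that, by the BDG inequality, any solution of \eqref{eq:lin} satisfies on any subinterval $J$ of its domain
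\begin{equation}\label{eq:oscy}
\E\big[\osc_J(y)^p\big]\le C_{(p)}\E\bigg[\Big(\int_J\big(|x_t|^2+|y_t|^2+|z_t|^2\big)\dd t\Big)^{p/2}\bigg].
\end{equation}

Suppose first that $p>2$, and write
\[
P\Sigma=y^0+\sum_{k=0}^{K-1}(y^{k+1}-y^k)+P(\Sigma-x^K).
\]
Since $p/2\ge1$, the right side of \eqref{eq:oscy} is superadditive in $J$. So Lemma \ref{lem:lin}(\ref{it:apriori}) and \eqref{eq:eta} give $[y^0]_p\le C_{(p)}\|\theta\|_{L^p}$ and
\[
[y^{k+1}-y^k]_p\le C_{(p)}\Big(\sum_{I\in\cD_{k+1}}\E|\eta_I|^p\Big)^{1/p}\le C_{(p)}\|\theta\|_{L^p}\,2^{-k(1/2-1/p)}.
\]
By \eqref{eq:xk}, we also have $[P(\Sigma-x^K)]_p\le C_{(p)}\|\theta\|_{L^p}$. Summing the geometric series proves Item (\ref{it:p}).

Now let $p=2$. Set $k=K\wedge\lceil6\log_2\kappa\rceil$ and $\rho=\Sigma-x^k$, so that $P\Sigma=y^k+P\rho$. We have $1+k\le C\log(1+\kappa\wedge2^K)$ and $\|x^k\|_{\cH^2}+\|y^k\|_{\cH^2}\le C\vartheta$. Hence \eqref{eq:oscy} and Proposition \ref{prop:zk} give
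\[
[y^k]_2^2\le C\big(\vartheta^2+\|z^k\|^2_{\cH^2}\big)\le C\vartheta^2\Lambda(n,m,d,T/|\tau|).
\]
It remains to show that $[P\rho]_2\le C\vartheta$. If $k=K$, this follows from \eqref{eq:xk}. If $k<K$, then $2^k\ge\kappa^6$. On $J=[a,a+h_K)\in\cD_K$ we write
\[
P_t\rho_t-P_a\rho_a=P_t(\rho_t-\rho_a)+(P_t-P_a)\rho_a.
\]
By \eqref{eq:Sigma} and Lemma \ref{lem:lin}(\ref{it:apriori}), applied to $x^k$ from time $a$, we have $\E\sup_J|\rho-\rho_a|^2\le C\vartheta^2h_K$. For the second term we use Lemma \ref{lem:lin}(\ref{it:Q}) and the $\cF_a$-measurability of $\rho_a$. Summing over $J$, we get
\[
[P\rho]_2^2\le C\vartheta^2+C\kappa\,\E\Big[\sup_{[0,T)}|\rho|^2\,\cQ_T\Big].
\]
By \eqref{eq:xk}, $\E_0\sup_{[0,T)}|\rho|^4\le C\theta^42^kh_k^2\le C\theta^42^{-k}$, while $\E_0[\cQ_T^2]\le C\kappa^4$. By the Cauchy-Schwarz inequality for $\E_0$, the last term above is at most $C\vartheta^2\kappa^32^{-k/2}\le C\vartheta^2$. This proves Item (\ref{it:p2}).
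\end{proof}

\section{Proofs of Theorems \ref{thm:lower} and \ref{thm:levy}}\label{sec:lower}

In this section $T=1$, $\xi_0=0$, $b=0$ and $f=0$. The terminal conditions are Lipschitz uniformly in the dimension by the following inequality of Araki and Yamagami \cite{AY}, whose short proof we recall.

\begin{Lemma}\label{lem:AY}
For real matrices $x,x'$ of the same size, $|\abs(x)-\abs(x')|\le\sqrt2\,|x-x'|$.
\end{Lemma}

\begin{proof}
Let $H,H'$ be symmetric, with eigenvalues $\mu_i,\mu_j'$ and orthonormal eigenvectors $u_i,u_j'$. Then
\[
|\abs(H)-\abs(H')|^2=\sum_{i,j}(|\mu_i|-|\mu'_j|)^2\langle u_i,u'_j\rangle^2\le\sum_{i,j}(\mu_i-\mu'_j)^2\langle u_i,u'_j\rangle^2=|H-H'|^2.
\]
Apply this to $H=\big(\begin{smallmatrix}0&x\\x^*&0\end{smallmatrix}\big)$ and the analogous $H'$. The upper left block of $\abs(H)$ is $\abs(x)$.
\end{proof}

Both lower bounds are obtained by testing the terminal value against one element of the second Wiener chaos.

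\begin{Lemma}\label{lem:test}
Let $\tilde W$ consist of the first $D\le d$ components of $W$. Let $J\subset[0,1]$ be an interval, let $(\phi_j)$ be a finite or countable family of smooth functions that is orthonormal in $L^2(J)$, and set $\zeta_j=\int_J\phi_j\,\dd\tilde W$. Let $V=\E V+\int_0^1Z_t\,\dd W_t$ be a square integrable symmetric $D\times D$ matrix that is a function of $(\zeta_j)$ and satisfies $\E[\zeta_i^*V\zeta_j]=0$ for $i\ne j$. Set
\[
\alpha_j\coloneqq\E[\zeta_j^*V\zeta_j-\tr V].
\]
Let $\tau$ be a partition of $[0,1]$ that contains the endpoints of $J$ and has $N_J$ intervals in $J$. Then there are weights $w_j\ge0$ with $\sum_jw_j\le N_J$ such that every adapted step process $\hat Z$ on $\tau$ satisfies
\[
\|Z-\hat Z\|_{\cH^2}\ge\frac{\sum_jw_j\alpha_j}{\sqrt{N_JD(D+1)}}.
\]
Moreover, $w_j\ge3/4$ whenever $|\tau|\,\|\phi_j'\|_{L^2(J)}\le\pi/2$.
\end{Lemma}

\begin{proof}
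For each interval $I$ of $\tau$ in $J$, let $\chi_I=|I|^{-1/2}\int_I\dd\tilde W$, and set $\Psi=\sum_I(\chi_I\chi_I^*-\Id_D)$. The summands are independent and centred, so $\E|\Psi|^2=N_JD(D+1)$. Each summand is orthogonal to $\int_{I'}\hat Z\,\dd W$ for every interval $I'$ of $\tau$. For $I'\ne I$, this follows by conditioning at the left endpoint of the later interval. For $I'=I$, it follows because odd Gaussian moments vanish. Hence
\[
\E\langle V,\Psi\rangle=\E\Big\langle\int_0^1(Z_t-\hat Z_t)\,\dd W_t,\Psi\Big\rangle\le\|Z-\hat Z\|_{\cH^2}\sqrt{N_JD(D+1)}.
\]

Let $c_{I,j}=|I|^{-1/2}\int_I\phi_j\,\dd t$. Then $\chi_I-\sum_jc_{I,j}\zeta_j$ is a centred Gaussian vector, independent of $(\zeta_j)$, with covariance $(1-\sum_jc_{I,j}^2)\Id_D$. The series converges in $L^4$, so $\E[\chi_I^*V\chi_I-\tr V]=\sum_jc_{I,j}^2\alpha_j$. Thus $\E\langle V,\Psi\rangle=\sum_jw_j\alpha_j$ with $w_j=\sum_Ic_{I,j}^2$, and $\sum_jw_j\le N_J$ by Bessel's inequality. Finally, $1-w_j$ is the squared $L^2(J)$-distance from $\phi_j$ to its averages over the intervals $I$. By the Poincar\'e inequality, it is at most $(|\tau|\,\|\phi_j'\|_{L^2(J)}/\pi)^2$.
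\end{proof}

We now construct the examples with additive noise. Fix $R,K\in\N$, and set
\[
D=2R^2-1,\qquad\beta=2R,\qquad s_R=\sum_{j=1}^Rj^{-1}.
\]
Let $\cJ$ be the family of intervals $[i\beta^{-l},(i+1)\beta^{-l})\subset[0,1)$ with levels $0\le l<K$. For $J\in\cJ$ with left endpoint $a$, and $1\le j\le R$, define
\[
\phi_j^J(t)=\sqrt{\frac2{|J|}}\,\sin\Big(\frac{\pi j(t-a)}{|J|}\Big)\mathbf 1_J(t),\qquad\gamma_j^J=\frac{|J|}j\,\phi_j^J.
\]
Suppose $d\ge D$. Let $X^J_t$ be the $D\times R$ matrix whose $j$th column is $D^{-1/2}\int_0^t\gamma_j^J\,\dd\tilde W$, and let $X=(X^J)_{J\in\cJ}$. Then $\dd X_t=\sigma(t)\,\dd W_t$ for a deterministic $\sigma$ with $\sigma(0)=0$. We take
\[
g(x)=\big(\abs(x^J)\big)_{J\in\cJ},\qquad Y_t=g(X_1)-\int_t^1Z_s\,\dd W_s.
\]
There are at most $\beta^K$ intervals in $\cJ$, and $DR\le D^2\le\beta^4$. So $X$ and $Y$ have dimension at most $\beta^{K+4}$.

\begin{Proposition}\label{prop:blocks}
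There is an absolute constant $C_0$ such that $|\sigma(t)-\sigma(s)|\le C_0|t-s|^{1/2}$ for all $s,t\in[0,1]$. Moreover, for all $N\in\N$,
\[
e_N(Z)^2\ge\frac{Ks_R^2}{16(N+\beta^K)}.
\]
\end{Proposition}

\begin{proof}
Let $h=|t-s|>0$. We have $|\sigma(t)-\sigma(s)|^2=\sum_{J,j}|\gamma_j^J(t)-\gamma_j^J(s)|^2$. If $|J|=\ell$, then $\gamma_j^J$ is bounded by $\sqrt{2\ell}/j$ and is $\pi\sqrt{2/\ell}$-Lipschitz on $[0,1]$. At most two intervals of length $\ell$ contribute to the sum. Up to an absolute factor, their contribution is at most
\[
\sum_{j=1}^R\min\Big\{\frac\ell{j^2},\frac{h^2}\ell\Big\}\le\min\Big\{2\ell,\ 2h,\ \frac{Rh^2}\ell\Big\},
\]
where the middle bound is the integral of the summand over $j\in(0,\infty)$. We use the first bound for the levels with $\ell\le h$ and the third for those with $\ell\ge Rh$. Both give geometric series, with sums at most $4h$. Since $\beta>R$, at most one level remains, and for it we use the middle bound. This proves the first assertion.

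Fix $J\in\cJ$ and let $\zeta_j=\int_J\phi^J_j\,\dd\tilde W$. The columns of $X_1^J$ are $\lambda_j\zeta_j$ with $\lambda_j=D^{-1/2}|J|/j$, so the $J$-component of $Y_1$ is
\[
V=\Big(\sum_{j=1}^R\lambda_j^2\,\zeta_j\zeta_j^*\Big)^{1/2}.
\]
It is even in each $\zeta_j$, and therefore $\E[\zeta_i^*V\zeta_j]=0$ for $i\neq j$. Operator monotonicity of the square root gives $V\ge\lambda_j\zeta_j\zeta_j^*/|\zeta_j|$. The triangle inequality for the trace norm of $X_1^J$ gives $\tr V\le\sum_i\lambda_i|\zeta_i|$. A standard Gaussian vector $\zeta$ in $\R^D$ satisfies $(D+1)\E|\zeta|=\E|\zeta|^3\ge D^{3/2}$. Since $s_R\le R\le(D+1)/(2j)$, we obtain
\[
\alpha_j\ge\frac{|J|}{\sqrt D}\,\E|\zeta|\Big(\frac{D+1}j-s_R\Big)\ge\frac{|J|}{\sqrt D}\,\frac{\E|\zeta|^3}{2j}\ge\frac{D|J|}{2j}.
\]

Let $\hat Z$ be an adapted step process with at most $N$ steps. Add the multiples of $\beta^{-K}$ to its partition. The new partition $\tau$ has at most $N+\beta^K$ intervals and contains the endpoints of all $J\in\cJ$, and $\hat Z$ is an adapted step process on $\tau$. Also $|\tau|\le|J|/(2R)$ and $\|(\phi_j^J)'\|_{L^2(J)}=\pi j/|J|$. So Lemma \ref{lem:test} applies with $w_j\ge3/4$ for all $j\le R$, and the $J$-components satisfy
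\[
\|Z^J-\hat Z^J\|_{\cH^2}\ge\frac{3D|J|s_R}{8\sqrt{N_JD(D+1)}}\ge\frac{|J|s_R}{4\sqrt{N_J}}.
\]
On each level, $\sum_J|J|=1$ and $\sum_JN_J\le N+\beta^K$. The Cauchy-Schwarz inequality then gives $\sum_J|J|^2/N_J\ge1/(N+\beta^K)$. Summing over the $K$ levels completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
In the construction above, divide $\sigma$ by $5C_0$ and $g$ by $\sqrt2$. As $g$ is positively homogeneous, this multiplies $Z$ by an absolute constant. By Lemma \ref{lem:AY} and Proposition \ref{prop:blocks}, (H.\ref{H1}) now holds with $L=1$. The decoupling field $v(t,x)=\E g(x+X_1-X_t)$ is $1$-Lipschitz. Since $\|Y_1\|_{L^2}\le\|X_1\|_{L^2}\le1/5$, Doob's inequality gives the moment bound in (H.\ref{H2}). Adding zero coordinates to $X$ and $Y$ preserves these facts and the lower bound. It remains to choose $R$ and $K$.

Let $M=n\wedge m\wedge N$ and $M'=M\wedge d$. If $M<32$, take $R=K=1$. Then $X$, $Y$ and $\tilde W$ are scalar and $e_N(Z)^2\ge c/N$, which suffices because $\Lambda(n,m,d,N)\le\log^232$. If $M\ge32$, take
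\[
R=\max\big\{1,\lfloor(M')^{1/5}/2\rfloor\big\},\qquad K=\Big\lfloor\frac{\log M}{\log\beta}\Big\rfloor-4.
\]
Then $D\le d$ and $\beta^5\le M$. Hence $K\ge1$ and $K\ge\log M/(6\log\beta)$. Also $\beta^{K+4}\le M$, so the example fits into the prescribed dimensions and $\beta^K\le N$. Finally, $s_R\ge\log(1+R)\ge\frac12\log\beta$ and $M'<(2\beta)^5\le\beta^{10}$. Proposition \ref{prop:blocks} gives
\[
N\,e_N(Z)^2\ge c\,Ks_R^2\ge c\log M\,\log\beta\ge c\,\Lambda(n,m,d,N).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:levy}]
The $j$th column of the diffusion coefficient at the point $(u,a)$ is $d^{-1/2}(\mathbf e_j,\,u\mathbf e_j^*-\mathbf e_ju^*)$. Hence $|\sigma(0)|=1$ and $\sigma$ is $2$-Lipschitz. The decoupling field is
\[
v(t,u,a)=\E\abs\big(a+uU_{1-t}^*-U_{1-t}u^*+A_{1-t}\big).
\]
Since $\E|U_t|^2\le1$ and $\E|A_t|^2\le1$, Lemma \ref{lem:AY} and Doob's inequality give (H.\ref{H1}) and (H.\ref{H2}) with an absolute constant.

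We use a Fourier expansion of the area, an idea that goes back to L\'evy \cite{Levy}. Let $\omega_j=(2j-1)\pi$. The functions $\sqrt2\cos(\omega_jt)$ and $\sqrt2\sin(\omega_jt)$, $j\in\N$, are orthonormal in $L^2(0,1)$. Denote their Wiener integrals against $W$ by $\zeta_j$ and $\bar\zeta_j$. For $k\ne l$, the $(k,l)$-entry of $A_1$ is $d^{-1}\iint\sgn(t-s)\,\dd W_s^k\,\dd W_t^l$, and $\sgn(t-s)=\sum_j4\omega_j^{-1}\sin(\omega_j(t-s))$ in $L^2((0,1)^2)$. Therefore
\[
A_1=\frac1d\sum_{j\ge1}\frac2{\omega_j}\big(\zeta_j\bar\zeta_j^*-\bar\zeta_j\zeta_j^*\big).
\]

Let $V=\abs(A_1)$. For a single $j$, the substitution $(\zeta_j,\bar\zeta_j)\mapsto(\bar\zeta_j,-\zeta_j)$ preserves both $A_1$ and the joint law of the Gaussian vectors. As $V$ is symmetric, this shows that $\E[\zeta_j^*V\bar\zeta_j]=0$ and that $\zeta_j$ and $\bar\zeta_j$ have the same coefficient $\alpha_j$. Applying the substitution twice shows that the cross terms with different indices vanish. Thus $V$ satisfies the hypotheses of Lemma \ref{lem:test} with $D=d$ and $J=[0,1]$.

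The matrix $\mathrm iA_1$ is Hermitian with absolute value $V$, so $V+\mathrm iA_1\ge0$. Evaluating this form at $\zeta_j+\mathrm i\bar\zeta_j$ gives $\zeta_j^*V\zeta_j+\bar\zeta_j^*V\bar\zeta_j\ge2\zeta_j^*A_1\bar\zeta_j$. Only the $j$th term of the series for $A_1$ contributes to the mean of the right side, so
\[
\E[\zeta_j^*V\zeta_j]\ge\frac2{d\,\omega_j}\,\E\big[|\zeta_j|^2|\bar\zeta_j|^2-\langle\zeta_j,\bar\zeta_j\rangle^2\big]=\frac{2(d-1)}{\omega_j}.
\]
Also $\E\tr V\le\sqrt d\,\E|A_1|\le\sqrt d$. Hence $\alpha_j\ge(d-1)/(\pi j)-\sqrt d$.

Let $N\le\sqrt d/50$, so that $d\ge2500$, and let $\hat Z$ be an adapted step process with at most $N$ steps. Add the multiples of $1/(4N)$ to its partition, which then has at most $5N$ intervals. In Lemma \ref{lem:test}, the $2N$ functions with $j\le N$ have weight at least $3/4$, and all weights sum to at most $5N$. Therefore
\[
\sqrt{5Nd(d+1)}\;\|Z-\hat Z\|_{\cH^2}\ge\frac{3(d-1)}{2\pi}\log(1+N)-5N\sqrt d\ge\frac{3d}{10}\log(1+N),
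\]
where we used $5N\sqrt d\le d/10$. Squaring gives the claim.
\end{proof}

\appendix
\section{Proof of Corollary \ref{cor:hilbert}}\label{sec:hilbert}

For Item (1), use the construction preceding Proposition \ref{prop:blocks} with $R=D=1$ and with all levels $l\ge0$. The H\"older estimate in that proposition does not depend on $K$, and $\sigma(0)=0$. Hence $\sigma$ is a $1/2$-H\"older continuous map from $[0,1]$ to $\ell^2$. The function $g$ is the coordinatewise absolute value, which is $1$-Lipschitz. Given $N$, keep only the coordinates from the first $K=\lceil\log_2(1+N)\rceil$ levels. This cannot increase $e_N(Z)$. Since $2^K\le2N$, Proposition \ref{prop:blocks} gives $e_N(Z)^2\ge K/(48N)$.

For Item (2), let $(U^k,A^k,Y^k,Z^k)$, $k\in\N$, be the processes of Theorem \ref{thm:levy} in dimension $d_k=2500k^2$, driven by disjoint blocks of coordinates of $W$. Define $r_k\ge0$ by $r_k^2=60(\eps_k-\eps_{k+1})$, and set
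\[
X=(r_kU^k,r_kA^k)_{k\in\N},\qquad g\big((u^k,a^k)_{k\in\N}\big)=\big(\abs(a^k)\big)_{k\in\N}.
\]
The diffusion coefficient is block diagonal, and the $j$th column of its $k$th block is
\[
d_k^{-1/2}\big(r_k\mathbf e_j,\ u^k\mathbf e_j^*-\mathbf e_j(u^k)^*\big).
\]
So $\sigma$ is affine and $2$-Lipschitz, with $|\sigma(0)|^2=\sum_kr_k^2<\infty$. By Lemma \ref{lem:AY}, $g$ is $\sqrt2$-Lipschitz, and by homogeneity the $k$th block of $Z$ is $r_kZ^k$. The proof of Lemma \ref{lem:test} is unaffected by additional independent Brownian coordinates. We may therefore apply the bound of Theorem \ref{thm:levy} to each block with $k\ge N$, which gives
\[
e_N(Z)^2\ge\sum_{k\ge N}r_k^2\,\frac{\log^2(1+N)}{60N}=\eps_N\,\frac{\log^2(1+N)}N.
\]
This completes the proof. \qed

\end{document}
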